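# Sample average approximation with convex stochastic constraints

Claude

*Autonomous unpublished manuscript*

### Lower bounds for feasibility and the limits of localization

**Abstract.** The localization theorem of Oliveira and Thompson bounds the error of the sample average approximation (SAA) of a convex program with expectation constraints. For normalized Lipschitz problems with a small fixed Slater margin, the bound has order $N^{-1/2}+\min\{\sqrt{d/N},\,d/(\mu N)\}$. Here $N$ is the sample size, $d$ the dimension and $\mu\le 1$ the strong convexity parameter of the objective. We study how far each term in the minimum can be improved.

Without curvature, the first term is sharp for feasibility. In every norm and for all large $d\le N$, we construct a problem with a linear objective and one constraint whose SAA solution is, with probability at least $0.9$, unique and infeasible by order $\sqrt{d/N}$. Thus $\varepsilon$-feasibility takes order $d/\varepsilon^2$ samples. By contrast, about $d/\varepsilon+1/\varepsilon^2$ samples give $\varepsilon$-optimality in Euclidean problems with bounded Lipschitz moduli.

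In the second term the dimension can be deleted, in expectation, if the norm is Euclidean and every realization of the objective is strongly convex. For a fixed number of constraints, the worst expected infeasibility over all dimensions then has exact order $\min\{1,\,N^{-1/2}+1/(\mu N)\}$. The upper bound allows heavy tails with a square-integrable envelope, and $m$ constraints cost at most a factor $\log(2m)\log^2(2N)$.

## 1 Introduction

A convex program with expectation constraints has the form

$$f^*:=\min_{x\in Y}\ f_0(x)\qquad\text{s.t.}\quad f_i(x)\le 0,\quad i=1,\dots,m. \tag{1}$$

The set $Y\subset\mathbb R^d$ is convex, and $f_i(x)=\int F_i(x,\xi)\,\mathbf P(d\xi)$ with each $F_i(\cdot,\xi)$ convex.

**Sample average approximation.** Given an i.i.d. sample $\xi_1,\dots,\xi_N$ from $\mathbf P$, the SAA replaces each $f_i$ in (1) by $\widehat F_i:=N^{-1}\sum_k F_i(\cdot,\xi_k)$. A solution $\widehat x$ has two errors: its *infeasibility* $\max_{i\ge1} f_i(\widehat x)_+$ and its *optimality gap* $(f_0(\widehat x)-f^*)_+$.

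The asymptotic theory of these errors is classical [16], and covering arguments give finite-sample bounds [18]. Oliveira and Thompson [13, 14] sharpened those bounds by chaining over sets of nearly optimal points.

Suppose that $Y$ lies in the unit ball, that the $F_i$ are bounded and $1$-Lipschitz, and that $f_0$ is $\mu$-strongly convex with $\mu\ge0$. Fix $m$, the Slater margin and the confidence level. The $\epsilon$-optimal set has diameter at most of order $\min\{1,\sqrt{\epsilon/\mu}\}$. For $N$ above a large multiple of $d$, Theorem 1 of [14] therefore bounds both errors by a multiple of

$$\frac1{\sqrt N}+\min\left\{\sqrt{\frac dN},\ \frac d{\mu N}\right\}. \tag{2}$$

The proof controls $\widehat F_i-f_i$ uniformly over a set. Without stochastic constraints, this is known to be wasteful. Uniform deviations can have order $\sqrt{d/N}$ [6], yet the optimality gap is at most of order $N^{-1/2}+d/N$, up to a logarithm [5]. For strongly convex integrands it is at most of order $1/(\mu N)$ [15]. This leaves two questions about constrained problems.

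1. Can the SAA really be forced into an error of order $\sqrt{d/N}$?
2. What should replace the localized term $d/(\mu N)$?

### 1.1 Our contribution

The answer to Question 1 is yes for infeasibility (Theorem 1). It is no for the optimality gap of Euclidean problems with bounded Lipschitz moduli (Proposition 1). For strongly convex integrands, the dimension-free answer to Question 2 is $1/(\mu N)$, and we prove both the lower and the upper bound (Theorems 2 and 3).

Our examples depend on $N$. Our upper bounds hold in expectation or at fixed confidence, whereas [14] gives sub-Gaussian confidence terms. Theorem 3 requires strong convexity of each $F_0(\cdot,\xi)$, and Remark 3 shows that strong convexity of $f_0$ would not suffice. We determine the worst infeasibility when $\mu=0$ and when $d$ is unrestricted, but not its joint dependence on $d$ and $\mu$.

### 1.2 A linear objective with one constraint

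Feldman [6] constructed random convex functions that take prescribed values on exponentially many points. Used as a constraint, such a function makes some badly infeasible points look feasible. That alone does not force the SAA to choose one of them.

We let a random linear objective make the choice. It selects a vertex of a polytope, and this vertex is slightly correlated with every observation. The constraint converts the correlation into a bias of order $\sqrt{d/N}$. The solution is unique, so no tie-breaking rule helps. Tightening the constraint by a preset amount does not help either (Remark 2).

The correlation we exploit is familiar from lower bounds for private selection [17]. Burla and Livni [4] also use a sample-dependent linear term, to obtain a unique overfitting minimizer in dimension proportional to $N$. Their result concerns the objective value, for which [5] rules out the rate $\sqrt{d/N}$ when $1\ll d\ll N$.

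### 1.3 Strongly convex objectives

The dimension-free bound of [15] rests on stability: replacing one observation moves the solution by $O(1/(\mu N))$. With stochastic constraints the Lagrange multipliers can jump, and the same argument gives only $O(1/\sqrt{\mu N})$. For the regularized SAA, that estimate leads to about $\varepsilon^{-3}$ samples.

We instead bound the *mean square* displacement by the estimation error at the solution, and that error by the displacement. The second step adapts the dyadic decomposition of Bousquet, Klochkov and Zhivotovskiy [3] and a variance computation of Feldman and Vondrák [7]. It follows that one quadratic regularizer reduces the sample size from $d/\varepsilon^2$ to $1/\varepsilon^2$, up to logarithms in $m$ and $N$ (Corollary 3).

The matching lower bound matters when $\mu\ll N^{-1/2}$. Linear integrands cannot supply it, because their deviations on the unit ball are $O(N^{-1/2})$. Our example stores the sample in tensor powers of its indicator vector, and reaches constant error at $\mu=1/N$. The strongly convex examples of [4] use a smaller dimension but, as we understand them, reach constant error only for $\mu$ of order $N^{-3/2}$.

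**Remark 1.** Other dimension-free results concern different quantities or methods. They cover the optimal value of the SAA [8], the SAA with a deterministic feasible set [11], and stochastic approximation with an expectation constraint [10]. The saddle point bounds of [19] use curvature or regularization in both variables, and [1] solves a sequence of regularized problems.

### 1.4 Organization

Section 2 fixes notation and lists the standard results we use. Section 3 gives the assumptions and two cases in which (2) improves without curvature. Sections 4 and 5 treat Questions 1 and 2. The Appendix contains the remaining proofs.

## 2 Preliminaries

### 2.1 Basic notation

We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is a general norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The empirical measure is $\widehat{\mathbf P}$.

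We collect the functions with indices $0,\dots,m$ into vectors $F$, $f$ and $\widehat F$, and put $\widehat\Delta:=\widehat F-f$. Throughout, $m\ge1$ and

$$\ell:=\log(2m),\qquad \kappa:=\min\{m,\ \ell\log^2(2N)\}.$$

Note that $1\lesssim\ell\lesssim\kappa$.

### 2.2 Tools from probability and geometry

We use the Efron–Stein inequality and the Gaussian Poincaré and concentration inequalities [2]. For independent centered random vectors $Z_k\in\mathbb R^{m+1}$, symmetrization and the sub-Gaussian maximal inequality give

$$\mathbb E\Big\|\sum_kZ_k\Big\|_\infty\lesssim\Big(\ell\sum_k\mathbb E\|Z_k\|_\infty^2\Big)^{1/2}. \tag{3}$$

**Quotient of subspace theorem [12].** There is an absolute constant $C_0\ge1$ with the following property. Every $d$-dimensional normed space has a subspace $E$ and a linear map $Q:E\to\mathbb R^{\lceil d/2\rceil}$ such that $B_2\subset Q(B_E)\subset C_0B_2$. Here $B_E$ is the unit ball of $E$ and $B_2$ is the Euclidean unit ball.

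**Johnson–Lindenstrauss lemma [9].** Let $U$ be a finite subset of a Euclidean space and $\delta\in(0,1)$. There is a linear map $\Pi$ into $\mathbb R^k$, with $k\lesssim\delta^{-2}\log(2|U|)$, such that $|\langle\Pi u,\Pi u'\rangle-\langle u,u'\rangle|\le\delta|u||u'|$ for all $u,u'\in U$.

## 3 Setup and first consequences of convexity

### 3.1 Assumptions

**Assumption 1.** The set $Y$ is a compact convex subset of the unit ball of $(\mathbb R^d,\|\cdot\|)$. Each $F_i(x,\xi)$ is convex in $x$ and measurable in $\xi$. There is a function $\mathsf L$ with $\mathbf P\mathsf L^2\le1$ such that, for $0\le i\le m$ and $x,y\in Y$,

$$|F_i(x,\xi)|\le\mathsf L(\xi),\qquad |F_i(x,\xi)-F_i(y,\xi)|\le\mathsf L(\xi)\|x-y\|.$$

There are $x^\circ\in Y$ and $\eta>0$ with $f_i(x^\circ)\le-\eta$ for all $i\in[m]$.

**Assumption 2.** The norm is Euclidean, $\mu>0$, and $F_0(\cdot,\xi)-\frac\mu2|\cdot|^2$ is convex for every $\xi$.

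Let $\mathsf v$ and $\mathsf g$ be the largest infeasibility and the largest optimality gap among the SAA solutions. If the SAA is infeasible, we assign the worst possible values, $\mathsf v=1$ and $\mathsf g=2$. Assumption 1 implies $\eta\le1$. By (3), it also implies

$$\mathbb E\|\widehat\Delta(x)\|_\infty\lesssim\sqrt{\ell/N}\qquad\text{for each fixed }x\in Y. \tag{4}$$

**Example 1.** Let $Y=[-\frac12,\frac12]$, let $\xi$ be a random sign, and take $F_0=\frac12(x+\frac12)^2$ and $F_1=\frac\xi2-x$. Both assumptions hold, with $\eta=\frac12$ and $\mu=1$. The SAA solution is $\frac1{2N}\sum_k\xi_k$, so $\mathbb E\mathsf v\gtrsim N^{-1/2}$.

### 3.2 Exact penalization

**Lemma 1 (Proof in the Appendix).** *Make Assumption 1 and put $\Lambda:=9/\eta$. There is an event $\mathcal E$ on which the SAA is feasible and its solutions are exactly the minimizers over $Y$ of*

$$\widehat F_0+\Lambda\max_{i\in[m]}(\widehat F_i)_+. \tag{5}$$

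*Moreover, if $\widehat F^*$ denotes the value of the SAA,*

$$\mathbb P(\mathcal E^c)+\mathbb E\big[(\widehat F^*-f^*)_+\mathbf 1_{\mathcal E}\big]\lesssim\eta^{-1}\sqrt{\ell/N}.$$

### 3.3 Two improvements that need no curvature

The next result extends the Bregman divergence argument of Carmon, Livni and Yehudayoff [5] to constrained problems.

**Proposition 1 (Proof in the Appendix).** *Make Assumption 1 with the Euclidean norm and $\mathsf L\equiv1$. Put $\rho:=\sqrt{\ell/N}+d\log(2N)/N$.*

*(i) We have $\mathbb E\mathsf g\lesssim\rho/\eta$.*

*(ii) Suppose that $m=1$, that $F_0$ does not depend on $\xi$, and that $N\ge100/\eta^2$. For an absolute constant $C$, the probability that the SAA has a unique solution and $\mathsf v>C\rho$ is at most $0.1$.*

For these problems, a unique solution can thus exhibit the slow rate $\sqrt{d/N}$ only in its feasibility, and only if at least two of the functions are random. We now show that two are enough.

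## 4 Feasibility without curvature

**Theorem 1.** *There are absolute constants $c,d_0>0$ such that the following holds for all $d_0\le d\le N$ and every norm on $\mathbb R^d$. There is a problem satisfying Assumption 1 with $m=1$, $\mathsf L\equiv1$ and $\eta=c$, in which $Y$ is a polytope, $F_0(\cdot,\xi)$ is linear and $F_1(\cdot,\xi)$ is piecewise linear. With probability at least $0.9$, its SAA has a unique solution $\widehat x$, and*

$$f_1(\widehat x)\ge c\sqrt{d/N}.$$

*For the Euclidean norm, the conclusion persists if $\frac\mu2|x|^2$ is added to the objective, with $0\le\mu\le c/((d+\log N)\sqrt N)$.*

Since $f_1$ is $1$-Lipschitz, the distance from $\widehat x$ to the true feasible set obeys the same lower bound. So both feasibility guarantees of [14, Theorem 1], in parts (a) and (c), are attained up to constants.

In the corollaries, $\eta_0$ is a sufficiently small absolute constant.

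**Corollary 1 (Proof in the Appendix).** *Fix a norm on $\mathbb R^d$ and $m\le e^d$. The supremum of $\mathbb E\mathsf v$ over problems satisfying Assumption 1 with $\eta=\eta_0$ has order $\min\{1,\sqrt{d/N}\}$.*

### 4.1 Preliminaries

Let $n\le N$, and let $\mathcal W$ be a maximal $1$-separated subset of the unit sphere of $\mathbb R^n$. Separation and maximality give, respectively,

$$\langle w,w'\rangle\le\tfrac12\quad(w\ne w'\in\mathcal W),\qquad \max_{w\in\mathcal W}\langle u,w\rangle\ge\tfrac12|u|\quad(u\in\mathbb R^n). \tag{6}$$

Let the $\xi_k$ be standard Gaussian in $\mathbb R^n$, so that $g:=N^{-1/2}\sum_k\xi_k$ is too. Let $\widehat w$ be the almost surely unique maximizer of $\langle g,w\rangle$ over $\mathcal W$. We first show that it wins by a margin.

**Lemma 2.** *Let $s>0$. With probability at least $1-2s\sqrt n-2s^2$,*

$$\langle g,\widehat w-y\rangle\ge\tfrac s2|\widehat w-y|\qquad\text{for all }y\in\operatorname{conv}\mathcal W.$$

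*Proof.* Let $C_w$ be the set of $u$ for which $w$ maximizes $\langle u,\cdot\rangle$ over $\mathcal W$. By (6), every $u\in C_w+2sw$ satisfies $\langle u,w-w'\rangle\ge s$ for all $w'\ne w$. These shifted sets are therefore disjoint. Their total Gaussian measure is

$$\sum_w\mathbb E\big[\mathbf 1_{C_w}(g)\,e^{-2s\langle g,w\rangle-2s^2}\big]\ge\mathbb E\,e^{-2s|g|-2s^2}\ge1-2s\sqrt n-2s^2.$$

Suppose $g$ lies in one of them. If $y$ is a convex combination that puts weight $\theta$ outside $\widehat w$, then $\langle g,\widehat w-y\rangle\ge\theta s$ and $|\widehat w-y|\le2\theta$. ∎

Let $\phi(t):=\max\{-1,\min\{t,1\}\}$. For a fixed $w$, the variable $\phi(\langle w,\xi\rangle)$ has mean zero. At $\widehat w$, its sample average is biased.

**Lemma 3.** *With probability at least $1-260/n$,*

$$\Phi:=\frac1N\sum_{k=1}^N\phi(\langle\widehat w,\xi_k\rangle)\ge\frac1{16}\sqrt{\frac nN}.$$

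*Proof.* By Chebyshev's inequality, $|g|\ge\sqrt n/2$ with probability at least $1-4/n$. In that case (6) gives $t:=\langle g,\widehat w\rangle/\sqrt N\ge\frac14\sqrt{n/N}$.

The residuals $\xi_k-g/\sqrt N$ are jointly independent of $g$. So, given $g$, the vector $(\langle\widehat w,\xi_k\rangle)_k$ has the law of $(t+Z_k-\bar Z)_k$, where the $Z_k$ are independent standard normals with average $\bar Z$. The conditional mean of $\Phi$ is

$$\psi(t):=\mathbb E\,\phi\big(t+\sqrt{1-1/N}\,Z_1\big).$$

The function $\psi$ is nondecreasing and $\psi(0)=0$. On $[0,\frac14]$ its slope is at least $\mathbb P\{|Z_1|<\frac34\}\ge\frac12$. Hence $\psi(t)\ge\frac18\sqrt{n/N}$.

As a function of $(Z_k)$, $\Phi$ is $N^{-1/2}$-Lipschitz. Its conditional variance is thus at most $1/N$. By Chebyshev's inequality, it falls below $\frac1{16}\sqrt{n/N}$ with conditional probability at most $256/n$. ∎

### 4.2 Proof of Theorem 1

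*The problem.* Put

$$n:=\lceil d/2\rceil-1,\qquad s:=\frac1{100\sqrt n},\qquad K:=4\sqrt{n+\log N},\qquad \beta:=\frac s{8K\sqrt N}.$$

Following the construction in [6], define

$$G(y,\xi):=\max_{w\in\mathcal W}\big(1-\phi(\langle w,\xi\rangle)\big)\big(\langle w,y\rangle-\tfrac12\big)_+.$$

On the unit ball, $G(\cdot,\xi)$ is convex, $2$-Lipschitz and takes values in $[0,1]$. By (6),

$$G(w,\xi)=\tfrac12\big(1-\phi(\langle w,\xi\rangle)\big)\qquad(w\in\mathcal W). \tag{7}$$

On $Y_0:=\operatorname{conv}\mathcal W\times[0,1]$, with points $x=(y,z)$, let

$$F_0(x,\xi):=-K^{-1}\langle\xi,y\rangle\mathbf 1\{|\xi|\le K\}+\beta z,\qquad F_1(x,\xi):=G(y,\xi)-z.$$

Both functions are $3$-Lipschitz and bounded by $2$. For $w\in\mathcal W$ we have $f_1(w,1)=-\frac12$, which gives a Slater point.

*The SAA solution.* By Gaussian concentration, all $|\xi_k|\le K$ with probability at least $1-e^{-n}$. If $d_0$ is large, this event and those of Lemmas 2 and 3 hold together with probability at least $0.9$. We work on their intersection.

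Let $\widehat G$ be the sample average of $G$, and put $\widehat x:=(\widehat w,\widehat G(\widehat w))$. Every SAA-feasible point has the form $x=(y,\widehat G(y)+r)$ with $r\ge0$. For such a point, $|x-\widehat x|\le3|y-\widehat w|+r$, and Lemma 2 gives

$$\widehat F_0(x)-\widehat F_0(\widehat x)\ge4\beta|y-\widehat w|+\beta\big(r-2|y-\widehat w|\big)\ge\tfrac23\beta\,|x-\widehat x|. \tag{8}$$

So $\widehat x$ is the unique solution. By (7) and Lemma 3,

$$f_1(\widehat x)=\frac12-\frac{1-\Phi}2\ge\frac1{32}\sqrt{\frac nN}.$$

*Transfer to the given norm.* Take $E$ and $Q$ from the quotient of subspace theorem. Choose preimages $\tilde w,\tilde e\in B_E$ of the points $(w,0)$ and $(0,1)$, and set

$$Y:=\tfrac12\big(\operatorname{conv}\{\tilde w:w\in\mathcal W\}+[0,1]\,\tilde e\big).$$

This polytope lies in the unit ball, and $2Q$ maps it onto $Y_0$. A point $(w,z)$ with $w\in\mathcal W$ has exactly one preimage in $Y$, because $w$ is not a convex combination of the other points of $\mathcal W$.

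Use the integrands $F_i(2Qx,\xi)/(12C_0)$. They are $\frac12$-Lipschitz and bounded by $\frac12$. The SAA solution remains unique, while the Slater margin and the violation are divided by $12C_0$.

For the Euclidean norm, take $Q$ to be an isometry. By (8), the objective grows at a linear rate $\gtrsim\beta\gtrsim1/((d+\log N)\sqrt N)$ away from the solution. The function $\frac\mu2|x|^2$ is $\mu$-Lipschitz on $Y$. For small $c$, adding it changes neither the solution nor the validity of Assumption 1. ∎

**Remark 2.** The framework of [14] also permits a tightened constraint $\widehat F_1\le-\delta$. If $0\le\delta\le\frac c2\sqrt{d/N}$, the proof applies with the last coordinate of $\widehat x$ raised, and the violation drops by exactly $\delta$. A larger $\delta\le1$ causes an optimality gap of $\delta$ in the deterministic problem $\min\{x\in[-1,1]:-x\le0\}$. So no tightening that depends only on $d$ and $N$ makes both errors $o(\sqrt{d/N})$.

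Also, moving the objective into an epigraph constraint gives an example with a deterministic linear objective and two stochastic constraints. Hence $m=1$ is necessary in Proposition 1(ii).

## 5 Feasibility with a strongly convex objective

The lower bound holds even for a deterministic quadratic objective. The SAA then computes the Euclidean projection of a fixed point onto the empirical feasible set.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for $N\ge2$ and $0<\mu\le N^{-1/2}$. In some dimension $d\le CN^3\log N$, there is a problem satisfying Assumptions 1 and 2 with $m=1$, $\mathsf L\equiv1$, $\eta=c$ and a deterministic objective $\langle b,x\rangle+\frac\mu2|x|^2$. With probability at least $0.9$, its SAA has a unique solution $\widehat x$, and*

$$f_1(\widehat x)\ge c\min\Big\{1,\ \frac1{\mu N}\Big\}.$$

**Theorem 3.** *Under Assumptions 1 and 2, in every dimension,*

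$$\mathbb E[\mathsf v+\mathsf g]\lesssim\frac1\eta\left(\sqrt{\frac{\log(2m)}N}+\frac{\min\{m,\ \log(2m)\log^2(2N)\}}{\mu N}\right).$$

The following two consequences are proved in the Appendix.

**Corollary 2.** *Let $0<\mu\le1$ and $r:=\min\{1,N^{-1/2}+1/(\mu N)\}$. Let $V$ be the supremum of $\mathbb E\mathsf v$ over all dimensions and all problems with $m$ constraints satisfying Assumptions 1 and 2 with $\eta=\eta_0$. Then $r\lesssim V\lesssim\kappa r$.*

For fixed $m$, it follows that $V\to0$ if and only if $\mu N\to\infty$. Likewise, $V=O(N^{-1/2})$ if and only if $\mu\sqrt N$ stays bounded away from zero.

**Corollary 3.** *Make Assumption 1 with the Euclidean norm, and let $\varepsilon\in(0,1]$. Add $\frac\varepsilon2|x|^2$ to the SAA objective. If $N\ge\kappa/\varepsilon^2$, then the expected infeasibility and optimality gap, measured in the original problem, are $\lesssim\varepsilon/\eta$.*

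**Remark 3.** Strong convexity of $f_0$ alone is not enough for Theorem 3, as a variant of an example in [15] shows. Let $Y$ be the unit ball in dimension $d=2^N$, and let $\xi$ be uniform on $\{0,1\}^d$. Take $F_0=\frac12\sum_j\xi[j]x[j]^2$ and $F_1=F_0-\frac18$, so that $f_0=\frac14|x|^2$. With probability at least $1-1/e$, some coordinate $j$ vanishes throughout the sample. The basis vector $e_j$ then solves the SAA, and $f_1(e_j)=\frac18$.

### 5.1 Proof of Theorem 2

We prescribe a solution $y_S$ for each possible sample $S$, and a subgradient $p_{S,a}$ for each observation $a\in S$. In the next lemma, (i) is the optimality condition, (ii) makes these choices compatible with convexity, and (iii) makes the constraint large on unseen observations.

**Lemma 4.** *Let $N\ge2$, $J\in[N]$, $0<\mu\le(NJ)^{-1/2}$ and $M:=10N^2$. Let $S$ and $T$ range over the $N$-element subsets of $[M]$. For some $k\lesssim N^3\log N$ there are vectors $y_S$ and $p_{S,a}$ $(a\in S)$ in $\mathbb R^k$, with $|y_S|\le2$ and $|p_{S,a}|\le8$, such that:*

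*(i) $N^{-1}\sum_{a\in S}p_{S,a}=-\mu y_S$;*

*(ii) $\langle p_{S,a},y_T-y_S\rangle\le0$ whenever $a\in S\cap T$;*

*(iii) $\langle p_{S,a},y_T-y_S\rangle\ge\frac12\sqrt{J/N}$ whenever $S\setminus T=\{a\}$.*

*Proof.* We first work in a large dimension. In $\mathbb R^M$, put

$$u_S:=\frac1{\sqrt N}\sum_{a\in S}e_a,\qquad v_{S,a}:=e_a-\frac{u_S}{\sqrt N}.$$

Then $|u_S|=1$, $|v_{S,a}|\le1$, $v_{S,a}\perp u_S$ and $\sum_{a\in S}v_{S,a}=0$.

Let $t^j_{S,a}$ be the average of the $j$ tensors obtained from $u_S^{\otimes j}$ by replacing one factor with $v_{S,a}$. These $j$ tensors are orthogonal, so $|t^j_{S,a}|^2\le1/j$. Define

$$y_S:=\bigoplus_{j=1}^J(jJ)^{-1/4}u_S^{\otimes j},\qquad h_{S,a}:=\bigoplus_{j=1}^J(j/J)^{1/4}\,t^j_{S,a},\qquad p_{S,a}:=-\mu y_S-4h_{S,a}.$$

Both $|y_S|^2$ and $|h_{S,a}|^2$ are at most $\sum_{j\le J}(jJ)^{-1/2}\le2$. Thus $|p_{S,a}|\le5\sqrt2$. Property (i) holds because $\sum_{a\in S}h_{S,a}=0$.

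Write $q:=|S\cap T|/N$ and $D:=|y_T-y_S|$. We have $\langle u_S,u_T\rangle=q$ and $\langle v_{S,a},u_T\rangle=(\mathbf 1\{a\in T\}-q)/\sqrt N$. It follows that

$$D^2=2\sum_{j=1}^J(jJ)^{-1/2}(1-q^j)\le4(1-q^J)$$

and

$$\langle p_{S,a},y_T-y_S\rangle=\frac\mu2D^2-\frac{4(\mathbf 1\{a\in T\}-q)}{\sqrt{NJ}}\sum_{j=0}^{J-1}q^j. \tag{9}$$

Suppose $a\in T$ and $T\ne S$. Since $\mu\le(NJ)^{-1/2}$, the right side of (9) is at most $-2(1-q^J)/\sqrt{NJ}$. Now $1-q^J\ge D^2/4$, and also $1-q^J\ge1-e^{-J/N}\ge J/(2N)$. The geometric mean of these two bounds shows that (9) is at most $-D/(\sqrt2N)$.

Suppose instead that $S\setminus T=\{a\}$. Then $q=1-1/N$, and $q^j\ge\frac14$ for $j\le N$. So (9) is at least $\sqrt{J/N}$, while $D\le2\sqrt{J/N}$.

Finally, apply the Johnson–Lindenstrauss lemma with $\delta=1/(32N)$ to all the vectors $y_S$, $p_{S,a}$ and $y_T-y_S$. There are at most $3M^{2N}$ of them, so $k\lesssim N^3\log N$. The images satisfy the stated norm bounds, and (i) is preserved by linearity. The inner product in (9) changes by at most $D/(4N)$, which gives (ii) and (iii). ∎

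*Proof of Theorem 2.* Apply Lemma 4 with $J:=\min\{N,\lfloor1/(\mu^2N)\rfloor\}\ge1$. Then $\sqrt{J/N}\gtrsim\min\{1,1/(\mu N)\}$. Let $\xi$ be uniform on $[M]$, and define

$$G(y,a):=\max_{S\ni a}\,\langle p_{S,a},y-y_S\rangle.$$

On $\{|y|\le2\}$ this function is convex, $8$-Lipschitz and bounded by $32$ in absolute value. On $Y_0:=\{|y|\le2\}\times[-40,40]$, take

$$F_0(y,z):=z+\tfrac\mu2(|y|^2+z^2),\qquad F_1((y,z),a):=G(y,a)-z.$$

The point $(0,40)$ has Slater margin at least $8$.

With probability at least $0.95$, the observations are distinct and so form an $N$-element set $T$. By (ii), $G(y_T,a)=0$ for $a\in T$. Thus $(y_T,0)$ is feasible for the SAA.

Taking $S=T$ in the definition of $G$ and using (i), we see that every SAA-feasible point satisfies $z\ge-\mu\langle y_T,y-y_T\rangle$. For such a point,

$$F_0(y,z)\ge F_0(y_T,0)+\tfrac\mu2\big(|y-y_T|^2+z^2\big).$$

Hence $\widehat x=(y_T,0)$ is the unique solution.

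For $a\notin T$, let $S$ be $T$ with one element replaced by $a$. Property (iii) gives $G(y_T,a)\ge\frac12\sqrt{J/N}$. Therefore

$$f_1(\widehat x)\ge\Big(1-\frac NM\Big)\frac12\sqrt{\frac JN}\gtrsim\min\Big\{1,\frac1{\mu N}\Big\}.$$

To normalize, use $Y:=Y_0/100$ and the integrands $10^{-4}F_i(100x,\xi)$. This keeps the quadratic term equal to $\frac\mu2|x|^2$ and allows $\mathsf L\equiv1$. The margin and the violation are multiplied by $10^{-4}$. ∎

### 5.2 Proof of Theorem 3

We analyze the penalized problem (5), which has a solution for every sample. Its objective equals $\max_{\lambda\in\mathcal L}\langle\lambda,\widehat F(x)\rangle$, where

$$\mathcal L:=\Big\{\lambda\in\mathbb R_+^{m+1}:\lambda_0=1,\ \sum_{i=1}^m\lambda_i\le\Lambda\Big\}.$$

By the minimax theorem there is a saddle point $(\tilde x,\tilde\lambda)\in Y\times\mathcal L$. The point $\tilde x$ is unique, and we choose the $\tilde\lambda$ of least Euclidean norm. Both are then measurable symmetric functions of the sample.

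Primes will denote the same objects after $\xi_1$ is replaced by an independent copy $\xi_1'$. Put

$$\gamma^2:=\mathbb E|\tilde x-\tilde x'|^2,\qquad W:=\mathbb E\|\widehat\Delta(\tilde x)\|_\infty.$$

The next two lemmas bound each of these quantities by the other. They are proved in §5.2.1.

**Lemma 5.** $\mu N\gamma^2\le2(1+\Lambda)(W+2\gamma)$.

**Lemma 6.** $W\lesssim\sqrt{\ell/N}+\sqrt\kappa\,\gamma$.

Let $U:=\sqrt{\ell/N}+\sqrt\kappa\,\gamma$ and $\tau:=\kappa/(\eta\mu N)$. Lemma 6 gives $W+2\gamma\lesssim U$, and Lemma 5 then gives $\kappa\gamma^2\lesssim\tau U$. So $U\le\sqrt{\ell/N}+C\sqrt{\tau U}$ for an absolute constant $C$. Since $U$ is finite,

$$W\lesssim U\lesssim\sqrt{\ell/N}+\tau.$$

On the event $\mathcal E$ of Lemma 1, $\tilde x$ is the unique SAA solution. There we have

$$\mathsf v\le\|\widehat\Delta(\tilde x)\|_\infty,\qquad \mathsf g\le\|\widehat\Delta(\tilde x)\|_\infty+(\widehat F^*-f^*)_+.$$

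Outside $\mathcal E$ we have $\mathsf v+\mathsf g\le3$. Taking expectations and applying Lemma 1 proves the theorem. ∎

#### 5.2.1 Proofs of the two lemmas

*Proof of Lemma 5.* The saddle point property and strong convexity give

$$\langle\tilde\lambda,\widehat F(\tilde x')\rangle-\langle\tilde\lambda',\widehat F(\tilde x)\rangle\ge\langle\tilde\lambda,\widehat F(\tilde x')-\widehat F(\tilde x)\rangle\ge\tfrac\mu2|\tilde x-\tilde x'|^2.$$

Add the same inequality for the modified sample. The shared observations cancel, leaving

$$\mu N|\tilde x-\tilde x'|^2\le\langle\tilde\lambda,F(\tilde x',\xi_1)-F(\tilde x',\xi_1')\rangle+\langle\tilde\lambda',F(\tilde x,\xi_1')-F(\tilde x,\xi_1)\rangle.$$

The two terms on the right have the same law. The first is at most

$$\langle\tilde\lambda,F(\tilde x,\xi_1)-F(\tilde x,\xi_1')\rangle+(1+\Lambda)\big(\mathsf L(\xi_1)+\mathsf L(\xi_1')\big)|\tilde x-\tilde x'|.$$

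The pair $(\tilde x,\tilde\lambda)$ is symmetric in the sample and independent of $\xi_1'$. Hence the inner product has mean $\mathbb E\langle\tilde\lambda,\widehat\Delta(\tilde x)\rangle\le(1+\Lambda)W$. By Cauchy–Schwarz, the remaining term has mean at most $2(1+\Lambda)\gamma$. ∎

*Proof of Lemma 6.* Let $H(x,\xi):=F(x,\xi)-f(x)$. It is centered in $\xi$. As a map into $(\mathbb R^{m+1},\|\cdot\|_\infty)$ it is $(\mathsf L(\xi)+1)$-Lipschitz in $x$, and $\mathbf P(\mathsf L+1)^2\le4$.

For $B\subset[N]$, put $x_B:=\mathbb E[\tilde x\mid\xi_k,\ k\notin B]$. This point lies in $Y$ by convexity. For $B\subset B'$, the Jensen and Efron–Stein inequalities give

$$\mathbb E|x_B-x_{B'}|^2\le\mathbb E|\tilde x-x_{B'}|^2\le\tfrac12|B'|\gamma^2. \tag{10}$$

With $R_k:=H(x_{\{k\}},\xi_k)-H(x_{[N]},\xi_k)$, we can write

$$N\widehat\Delta(\tilde x)=\sum_k\big[H(\tilde x,\xi_k)-H(x_{\{k\}},\xi_k)\big]+\sum_kR_k+N\widehat\Delta(x_{[N]}).$$

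By (10) and Cauchy–Schwarz, the first sum has expected norm at most $2N\gamma$. The point $x_{[N]}$ is deterministic, so (4) controls the last term. It remains to bound $\mathbb E\|\sum_kR_k\|_\infty$, which we do in two ways.

*The dyadic bound.* Let $j_*:=\lceil\log_2N\rceil$. For $0\le j\le j_*$, partition $[N]$ into consecutive blocks of length $2^j$, the last possibly shorter. For a block $B$ at level $j<j_*$, let $B^+$ be the block at level $j+1$ containing it. Telescoping gives

$$\sum_kR_k=\sum_{j<j_*}\ \sum_{B\text{ at level }j}\ \sum_{k\in B}\big[H(x_B,\xi_k)-H(x_{B^+},\xi_k)\big].$$

Condition on the observations outside $B$. Then $x_B$ and $x_{B^+}$ are fixed, and the innermost summands are independent and centered. By (3) and (10), their sum has expected norm

$$\lesssim\sqrt{\ell\,2^j}\ \mathbb E|x_B-x_{B^+}|\le\sqrt\ell\,2^j\gamma.$$

Level $j$ has at most $2N/2^j$ blocks. Hence $\mathbb E\|\sum_kR_k\|_\infty\lesssim N\gamma\sqrt\ell\,\log(2N)$.

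*The second moment bound.* For $k\ne l$, let $R_{k,l}:=H(x_{\{k,l\}},\xi_k)-H(x_{[N]},\xi_k)$. Both $R_k$ and $R_{k,l}$ integrate to zero in $\xi_k$, and $R_{k,l}$ does not depend on $\xi_l$. Therefore

$$\mathbb E\langle R_k,R_l\rangle=\mathbb E\langle R_k-R_{k,l},\,R_l-R_{l,k}\rangle\le4(m+1)\gamma^2.$$

The inequality uses Cauchy–Schwarz, (10), and the independence of $\xi_k$ from $(x_{\{k\}},x_{\{k,l\}})$. In the same way, $\mathbb E|R_k|^2\le2(m+1)N\gamma^2$. Thus $\mathbb E|\sum_kR_k|^2\le6(m+1)N^2\gamma^2$, and so $\mathbb E\|\sum_kR_k\|_\infty\lesssim N\gamma\sqrt m$.

The smaller of the two bounds has order $N\gamma\sqrt\kappa$. ∎

## Appendix

*Proof of Lemma 1.* Let

$$\mathcal E:=\{\widehat{\mathbf P}\mathsf L\le2\}\cap\{\|\widehat\Delta(x^\circ)\|_\infty\le\eta/2\}.$$

The Chebyshev and Markov inequalities, together with (4), give $\mathbb P(\mathcal E^c)\lesssim\eta^{-1}\sqrt{\ell/N}$.

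On $\mathcal E$, suppose that $s:=\max_{i\in[m]}\widehat F_i(x)>0$. Put $\theta:=s/(s+\eta/2)$ and $y:=(1-\theta)x+\theta x^\circ$. By convexity $y$ is SAA-feasible, and

$$\widehat F_0(y)\le\widehat F_0(x)+4\theta<\widehat F_0(x)+\Lambda s.$$

So every minimizer of (5) is feasible, and the two problems have the same solutions and value. Evaluating (5) at a solution $x^*$ of (1) gives $\widehat F^*\le f^*+(1+\Lambda)\|\widehat\Delta(x^*)\|_\infty$. Now apply (4). ∎

Proposition 1 rests on the following version of the argument in [5].

**Lemma 7.** *In the setting of Proposition 1, fix a nonempty compact convex $K\subset Y$ and $\lambda\in\mathbb R_+^{m+1}$ with $R:=\sum_i\lambda_i>0$. There is a random variable $Z\ge0$ with $\mathbb EZ\lesssim R\rho$ such that, for all $x\in K$,*

$$\sum_{i=0}^m\lambda_i\big(f_i(x)-\widehat F_i(x)\big)_+\le2\Big(\langle\lambda,\widehat F(x)\rangle-\min_K\langle\lambda,f\rangle\Big)+Z.$$

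*Proof.* Extend each integrand to a convex $1$-Lipschitz function on $\mathbb R^d$ by $x\mapsto\min_{y\in Y}\{F_i(y,\xi)+|x-y|\}$. Let $\bar x$ minimize $\langle\lambda,f\rangle$ over $K$.

For finite convex integrands, subdifferentiation commutes with expectation [16, Chapter 7]. So there are measurable $s_i(\xi)\in\partial F_i(\bar x,\xi)$ with $\langle\sum_i\lambda_i\mathbf Ps_i,x-\bar x\rangle\ge0$ on $K$. Define

$$A_i(x,\xi):=F_i(\bar x,\xi)+\langle s_i(\xi),x-\bar x\rangle,\qquad B:=\sum_i\lambda_i(F_i-A_i).$$

Each $F_i-A_i$ is nonnegative. The function $B$ is $2R$-Lipschitz and takes values in $[0,4R]$. Let

$$a:=\sum_i\lambda_i\sup_K|(\widehat{\mathbf P}-\mathbf P)A_i|,\qquad b:=\sup_K(\mathbf PB-2\widehat{\mathbf P}B)_+.$$

A variance computation gives $\mathbb Ea\le3R/\sqrt N$. Since $e^{-t}\le1-t/2$ on $[0,1]$, at each fixed $x$ we have

$$\mathbb E\exp\Big\{\frac N{8R}\big(\mathbf PB-2\widehat{\mathbf P}B\big)\Big\}\le1.$$

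A union bound over a $(1/N)$-net of $K$ with at most $(3N)^d$ points gives $\mathbb Eb\lesssim Rd\log(2N)/N$.

The left side in the lemma is at most $a+\mathbf PB\le a+b+2\widehat{\mathbf P}B$. The choice of the $s_i$ gives $\widehat{\mathbf P}B\le\langle\lambda,\widehat F(x)\rangle-\langle\lambda,f(\bar x)\rangle+a$. Take $Z:=3a+b$. ∎

*Proof of Proposition 1.* (i) Slater's condition provides multipliers with $\lambda_0=1$ and $\min_Y\langle\lambda,f\rangle=f^*$. Evaluating at $x^\circ$ shows that $\sum_{i\ge1}\lambda_i\le2/\eta$. Every SAA solution satisfies $\langle\lambda,\widehat F(\widehat x)\rangle\le\widehat F^*$. Lemma 7 with $K=Y$ therefore gives

$$f_0(\widehat x)-f^*\le3(\widehat F^*-f^*)+Z.$$

Lemma 1 completes the proof.

(ii) Put $a:=10/\sqrt N\le\eta$. Let $t$ be the minimum of $f_0$ over $\{x\in Y:f_1(x)\le-a\}$, and let $K:=\{x\in Y:f_0(x)\le t\}$. Let $\bar x$ minimize $f_1$ over $K$, so that $f_1(\bar x)\le-a$. By Chebyshev's inequality, $\bar x$ is SAA-feasible with probability at least $0.99$. On this event every SAA solution lies in $K$.

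If $f_1(\bar x)<-a$, then $\bar x$ is a local, hence global, minimizer of $f_0$ over $Y$. It therefore solves the SAA, and uniqueness forces $\mathsf v=0$.

If $f_1(\bar x)=-a$, then Lemma 7 with $\lambda=(0,1)$ gives $f_1(\widehat x)\le2a+Z$. Markov's inequality for $Z$ finishes the proof. ∎

*Proof of Corollary 1.* For the lower bound, apply Theorem 1 in a subspace of dimension $\min\{d,N\}$, and repeat the constraint $m$ times. If that dimension is below $d_0$, use Example 1.

For the upper bound, note that $\mathsf v\le\sup_Y\|\widehat\Delta\|_\infty$ on $\mathcal E$. For $0<\epsilon\le1$, the functions $F_i(x,\cdot)$ can be covered by $(m+1)(3/\epsilon)^d$ balls of $L^2(\widehat{\mathbf P})$ with radius $\epsilon(\widehat{\mathbf P}\mathsf L^2)^{1/2}$. Symmetrization and Dudley's inequality give $\mathbb E\sup_Y\|\widehat\Delta\|_\infty\lesssim\sqrt{(d+\ell)/N}$. Combine this with Lemma 1 and $\mathsf v\le1$. ∎

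*Proof of Corollary 2.* The upper bound follows from Theorem 3 and $\mathsf v\le1$. For the lower bound, use Theorem 2 when $N\ge2$ and $\mu\le N^{-1/2}$, and Example 1 otherwise. In both cases, repeat the constraint $m$ times. ∎

*Proof of Corollary 3.* Add the regularizer to $F_0$ and halve all the integrands. Assumptions 1 and 2 then hold with envelope $(\mathsf L+1)/2$, margin $\eta/2$ and $\mu=\varepsilon/2$. By Theorem 3, both expected errors for the regularized problem are $\lesssim\varepsilon/\eta$. The regularizer takes values in $[0,\varepsilon/2]$, so returning to $f_0$ adds at most $\varepsilon/2$ to the gap. ∎
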